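# Group Spike-and-Slab Variational Bayes with Learned Hyper-parameters: Contraction Rates and Their Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Lin, Ge and Liu (2023) proved that the mean-field variational posterior for grouped spike-and-slab regression contracts when the hyper-parameters are fixed in advance. Their algorithm learns the inclusion probability and the slab scale by variational EM, and they left that case open. We prove a contraction theorem that holds simultaneously for all inclusion probabilities and all sufficiently flat slabs. With a computable lower bound on the slab scale, variational EM attains the rate of the fixed-prior theory, for unknown noise variance and arbitrary group sizes. For the Gaussian slab, no such bound is needed when the total signal is strong enough. We determine the factor lost when the slab is less flat, and show that unrestricted variational EM can be inconsistent even when all pairwise correlations vanish. For fixed priors we remove the Lipschitz condition and the growth condition on the inflation factor from the earlier theorem. The rate for the noise variance improves from $\epsilon_n$ to $n^{-1/2}+\epsilon_n^2$, where $\epsilon_n$ is the rate for the coefficients.

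## 1 Introduction

Regression predictors often come in blocks, such as the levels of a factor or the basis functions of one additive component. When only $s_\star$ of $G$ blocks matter, one may penalize whole blocks (Yuan and Lin, 2006) or give each block a spike-and-slab prior. The resulting posteriors contract at nearly optimal rates (Castillo et al., 2015; Ning et al., 2020), but they involve $2^G$ models. Variational Bayes (VB) replaces the posterior by the product distribution that maximizes the evidence lower bound (ELBO). Ray and Szabó (2022) and Komodromos et al. (2023) obtained its contraction rate for Laplace slabs and known noise variance.

Lin, Ge and Liu (2023), cited below as LGL, allow generic slabs and unknown variance. Let $p_{\max}$ be the largest group size, and put

$$\Lambda=\log G+p_{\max}\log n,\qquad \epsilon_n^2=s_\star\Lambda/n .$$

Their main result, Theorem 4.2 of LGL, gives the rate $\rho_n^{1/2}\epsilon_n$ for both the coefficients and the variance, where $\rho_n\gg\max\{s_\star\epsilon_n,1\}$. It requires a log-Lipschitz slab, $p_{\max}\log n=O(\log G)$, and a prior that does not depend on the data. The last requirement excludes their own algorithm, which also maximizes the ELBO over the inclusion probability $w$ and the slab scale $\tau$. They close by asking whether the theory can be made uniform over a range of hyper-parameters, and whether the learned values fall in that range.

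In this paper we address both questions. The answers depend on the *margin* $b$ of a slab, a lower bound on the ELBO cost of including a group beyond the cost of searching for it.

1. **Uniformity.** On one event of high probability, the squared rate $\epsilon_n^2(1+\log G/b)$ holds for every set of priors with margin $b$ that contains one prior with enough mass near the truth. The weight $w$ is unrestricted and unpenalized. Clipping $\tau$ from below gives the rate $\epsilon_n$ (Theorem 4.1).
2. **The unrestricted procedure.** For the Gaussian slab, the learned scale has a large margin by itself when the total signal is strong enough (Theorem 4.2).
3. **Sharpness.** The factor $\log G/b$ is attained. With neither clipping nor a signal condition, the procedure can be inconsistent (Theorem 4.4).
4. **Fixed priors and the variance.** The Lipschitz condition and the requirement $\rho_n\gg s_\star\epsilon_n$ are unnecessary (Theorem 4.3). The variance is learned at the faster rate $n^{-1/2}+\epsilon_n^2$ (Corollary 4.1).

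The closest recent results concern ungrouped variables, known variance and fixed hyper-parameters. Huang et al. (2026) bound the second moment of approximate ELBO maximizers when $w\asymp G^{-a}$ with $a>1$. Li et al. (2026) bound the prediction error without eigenvalue conditions when $a>11$. Our Lemmas A.2 and A.3 and Theorem 4.3 follow the same route as these papers: compare with an oracle distribution, control the model size, and pass to the loss. Their control of the model size comes from the small fixed $w$, which is unavailable when $w$ is learned.

Empirical Bayes selection of $w$ is well understood in the sequence model (Johnstone and Silverman, 2004; Castillo and Mismer, 2018). Zhang and Gao (2020) treat the exact posterior in regression, with $w$ chosen by a weighted marginal likelihood. We use their idea of comparing a family of priors with a single mixture. Variational empirical Bayes regression is developed by Carbonetto and Stephens (2012) and Kim et al. (2022). The theory of Mukherjee et al. (2023) and Lee and Deb (2026) concerns recovery of a prior from which the coefficients are drawn. The margin is related to the penalty calibration of George and Foster (2000) and the minimal penalties of Birgé and Massart (2007). We know of no earlier contraction theorem for a fixed sparse vector with $G\ge n$ in which $w$, $\tau$ and the variance are all learned from the ELBO.

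Section 2 describes the priors and Section 3 the variational procedures. Section 4 states the results, and Section 5 concludes. All proofs are in Appendix A.

## 2 Spike-and-Slab Priors with a Margin

We observe

$$Y=f^\star+\sigma_\star\xi,\qquad \xi\sim N(0,I_n),$$

and fit the model $N(X\theta,\sigma^2I_n)$. The design $X=[X_1,\dots,X_G]$ is non-random, and $X_j$ has $p_j$ columns. Write $S$ for the set of nonzero groups of $\theta$, and put

$$p_S=\sum_{j\in S}p_j,\qquad p_{\min}=\min_jp_j,\qquad \chi=\min_j\lambda_{\min}(X_j^\top X_j).$$

The target $\theta^\star$ has support $S_\star$ of size $s_\star$.

**Assumption 2.1.** For a constant $A\ge1$:

(a) $G\ge n$, $s_\star\ge1$ and $\epsilon_n\to0$.

(b) Each column of $X$ has squared norm at most $An$, and $\|f^\star-X\theta^\star\|^2\le An\epsilon_n^2$.

(c) The noise level $\sigma_\star$ is fixed. The prior $g$ of $\sigma^2$ is a fixed probability density, continuous and positive on $(0,\infty)$.

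All statements are for large $n$. The constants $C,c>0$ may change from line to line. They depend only on $A$, $\sigma_\star$, $g$ and other constants named in the statement.

A prior $\Pi$ for $\theta$ draws $S$ from a distribution $\pi$, and then draws $\theta_j$ from a slab density $h_j$, independently for $j\in S$. We write $\Pi_{w,h}$ when $\pi$ is $\pi_w(S)=w^{|S|}(1-w)^{G-|S|}$. We write $\Pi_{w,\tau}$ when, in addition, $h_j=N(0,\tau^2I)$.

**Definition 2.1 (Sufficient mass).** A prior has sufficient mass if $\pi(S_\star)\ge e^{-An\epsilon_n^2}$ and, for every $j\in S_\star$,

$$-\mathbb E\log h_j(\theta_j^\star+Z/n)\le A\Lambda,\qquad Z\sim N(0,I_{p_j}).\tag{1}$$

When the augmented family of Section 3.1 is used, (1) is replaced by

$$-\log h_j(z)\le A\Lambda\quad\text{for }\|z\|^2=\|\theta_j^\star\|^2+p_j/n^2.\tag{2}$$

Up to the constant, (2) follows from Assumption 2.1(c) of LGL, which bounds $h_j$ below by a power of $1/G$ on a ball containing the truth. For a Gaussian scale mixture, $\log h_j$ is convex in $\|z\|^2$, so (2) implies (1). For other slabs, (1) follows from their assumption and any tail bound $-\log h_j(z)\le n^A(1+\|z-\theta_j^\star\|^2)$. Some tail bound is needed, since a Gaussian has infinite Kullback–Leibler divergence from a compactly supported slab.

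**Definition 2.2 (Margin).** Let $\chi>0$. The slabs have margin $b>0$ if, for every $j$,

$$\|h_j\|_\infty\le(2\pi\omega_j^2)^{-p_j/2},\qquad \omega_j^2=23\,\sigma_\star^2\,e^{2b/p_j}\,\frac{\log G}{\chi}.\tag{3}$$

Our examples are the three slabs implemented by LGL:

1. the Gaussian slab $N(0,\tau^2I)$, for which (3) reads $\tau\ge\omega_j$;
2. the multi-Laplacian slab, proportional to $e^{-\|z\|/\tau}$;
3. the $t$ slab, proportional to $\{1+\|z\|^2/(\nu\tau^2)\}^{-(\nu+p_j)/2}$, with $\nu$ fixed.

In each case $h_j$ is largest at zero, and

$$-\log h_j(0)=p_j\log\tau+O(p_j\log(2p_j)),\qquad h_j(z)\ge e^{-Cp_j}h_j(0)\quad\text{for }\|z\|\le\tau.\tag{4}$$

For all three, (3) is a lower bound on $\tau$.

## 3 Variational Methods with Learned Hyper-parameters

### 3.1 Variational approximations

We use the families of LGL. The factor for $\theta$ is

$$Q=\bigotimes_{j=1}^G\{\gamma_jN(\mu_j,\Sigma_j)+(1-\gamma_j)\delta_0\},$$

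and $q$ is an independent factor for $\sigma^2$. The ELBO is

$$\mathbb E_{Q,q}\log N(Y\mid X\theta,\sigma^2I)-\mathrm{KL}(Q\|\Pi)-\mathrm{KL}(q\|g).$$

Given $Q$, it is maximized over all densities $q$ by

$$q_v(\sigma^2)\propto(\sigma^2)^{-n/2}e^{-v/(2\sigma^2)}g(\sigma^2),\qquad v=\mathbb E_Q\|Y-X\theta\|^2.$$

Suppose that $h_j$ is the mixture of $N(0,\alpha_j^{-2}I)$ over $\alpha_j^2\sim\tilde h_j$. The *augmented family* then includes $\alpha_j^2$ as a latent variable. Given $j\notin S$, its law is $\tilde h_j$. Given $j\in S$, it is independent of $\theta_j$, with law proportional to $\alpha_j^{p_j}e^{-\alpha_j^2\kappa_j/2}\tilde h_j$. Our upper bounds hold for both families.

### 3.2 Hyper-parameter specification

**Definition 3.1.** Let $\mathcal H$ be a set of priors. A *$\Delta$-solution over $\mathcal H$* is a triple $(Q,q_v,\Pi)$, with $\Pi\in\mathcal H$, whose ELBO is within $\Delta$ of the supremum over the variational family and $\mathcal H$.

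When $\mathcal H$ has one element and $\Delta=0$, this is the usual VB posterior. For inverse-gamma $g$ the ELBO is bounded above, so solutions exist for every $\Delta>0$.

*Unrestricted variational EM*, the procedure of LGL, optimizes over all $w\in[0,1]$ and $\tau>0$.

*Clipped variational EM* optimizes over the same pairs, but uses in group $j$ the larger of $\tau$ and a floor. The floor is the smallest scale satisfying (3) when $\omega_j$ is replaced by

$$\hat\omega_j=5e^{b/p_j}\left(\frac{\|Y\|^2\log G}{n\chi}\right)^{1/2}.$$

For Gaussian slabs and groups of equal size, the M-step is

$$w\leftarrow\frac1G\sum_j\gamma_j,\qquad \tau^2\leftarrow\max\left\{\hat\omega_1^2,\ \frac{\sum_j\gamma_j(\|\mu_j\|^2+\operatorname{tr}\Sigma_j)}{\sum_j\gamma_jp_j}\right\}.$$

On the event $\mathcal E$ of Appendix A we have $\|Y\|^2\ge0.92\,n\sigma_\star^2$, so every clipped slab has margin $b$. Suppose also that

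$$\max_j\|\theta_j^\star\|\le n^A,\qquad \chi\ge n^{-A},\qquad b\le A\Lambda.\tag{5}$$

Then $\|Y\|\le n^C$ on $\mathcal E$. By (4), the clipped prior with $(w,\tau)=(1/G,n^A+1)$ has sufficient mass, with a larger constant.

## 4 Theoretical Results

### 4.1 Grouped linear regression

**Definition 4.1.** The united eigenvalue of order $m$ is

$$\lambda(m)=\min_{|S|\le m}\lambda_{\min}(X_{S\cup S_\star}^\top X_{S\cup S_\star})/n.$$

LGL restrict their version of this minimum to full-rank supports. We take all supports of the given size. The eigenvalue is used only for the coefficient error.

For $b>0$, put

$$k_n=Cn\epsilon_n^2/b,\qquad r_n^2=\epsilon_n^2\left(1+\frac{\log G}{b}\right).$$

Our upper bounds all take the form

$$\begin{aligned}
\mathbb E_Q|S|&\le k_n, &\qquad \mathbb E_Q\|X\theta-f^\star\|^2&\le Cnr_n^2,\\
\mathbb E_Q\|\theta-\theta^\star\|^2&\le\frac{Cr_n^2}{\lambda(4k_n+1)}, &\qquad \big|v-\sigma_\star^2\|\xi\|^2\big|&\le Cnr_n^2.
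\end{aligned}\tag{6}$$

By Markov's inequality, $Q$ then contracts at rate $\rho_n^{1/2}r_n$ for every $\rho_n\to\infty$. By Jensen's inequality, the variational mean converges at rate $r_n$. For the coefficients, both statements need the eigenvalue in (6) to be bounded away from zero.

**Theorem 4.1 (Uniform VB contraction).** Under Assumption 2.1 there is an event of probability at least $1-CG^{-2}$ on which the following holds. Let $b>0$, and let $\mathcal H$ be any set of priors $\Pi_{w,h}$ whose slabs have margin $b$. Suppose that at least one member has sufficient mass. Then every $An\epsilon_n^2$-solution over $\mathcal H$ satisfies (6).

**Remark 4.1.** The event does not depend on $b$ or $\mathcal H$, so both may depend on the data. The shape of the slab may be learned along with its scale.

Under (5), clipped variational EM with $b=\Lambda$ has $k_n=Cs_\star$ and $r_n^2\le2\epsilon_n^2$ for all three example slabs. No relation between $p_{\max}$ and $G$ is required, and the prediction bound allows arbitrary correlation between groups. In the regime of LGL, with $s_\star\le G^{1-c}$, this is the minimax order (Lounici et al., 2011).

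We next ask when the learned scale has a margin without clipping. For $f^\star\ne0$, define

$$a=\frac{f^\star}{\|f^\star\|},\qquad \Xi=1+\frac{\|X_{S_\star}^\top a\|^2}{n}+\max_{j\notin S_\star}\|X_j^\top a\|^2,\qquad \Gamma=\frac{\|f^\star\|^2}{n\epsilon_n^2\,\min\{n\epsilon_n^2,\Xi\}\,\log G}.$$

**Theorem 4.2 (Unrestricted variational EM).** Let Assumption 2.1 hold, with $\max_j\|\theta_j^\star\|\le n^A$ and the eigenvalues of each $X_j^\top X_j/n$ in $[1/A,A]$. Suppose that $\Gamma\to\infty$, and put $b=\frac14p_{\min}\log\Gamma$. With probability at least $1-CG^{-2}$, every $An\epsilon_n^2$-solution over

$$\{\Pi_{w,\tau}:0\le w\le1,\ \tau>0\}$$

has a slab with margin $b$ and satisfies (6).

**Remark 4.2.** The condition concerns the total signal, so individual coefficients may be arbitrarily small. Suppose that $G\le n^A$ and $p_{\max}\le Ap_{\min}$. If $\Gamma\ge n^c$, then $k_n=O(s_\star)$ and $r_n\asymp\epsilon_n$. At a constant signal-to-noise ratio, $\|f^\star\|^2\asymp n$, this covers two cases:

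- arbitrary correlation between groups, provided $n\epsilon_n^2\le n^{1/2-c}$;
- designs with independent $N(0,1)$ entries, bounded groups and $f^\star=X\theta^\star$, provided $s_\star\le n^{1-c}$. Here $X_j^\top a$ is standard normal for $j\notin S_\star$, so $\Xi=O(\log G)$ with high probability.

A fixed prior needs no margin if it penalizes large models as in Assumption 2.1(b) of LGL.

**Theorem 4.3 (Fixed priors).** Let Assumption 2.1 hold and let $p_{\max}\le A\log G$. Let $\Pi$ be a non-random prior with sufficient mass. Suppose that $\pi(|S|>t)\le G^{-A_2t}$ for a constant $A_2>0$ and all $t\ge1$. With probability at least $1-CG^{-2}$, every $An\epsilon_n^2$-solution over $\{\Pi\}$ satisfies (6) with $b=\log G$.

This confirms the expectation of LGL that the condition $\rho_n\gg s_\star\epsilon_n$ is technical. That condition can force $\rho_n$ to grow like a power of $n$.

**Corollary 4.1 (Noise variance).** In the setting of any of Theorems 4.1–4.3, suppose that $r_n\to0$. Then the total variation distance between $q_v$ and $N(v/n,2\sigma_\star^4/n)$ tends to zero in probability, and $q_v$ contracts at $\sigma_\star^2$ at rate $n^{-1/2}+r_n^2$. If $nr_n^4\to0$, its equal-tailed credible intervals have asymptotically nominal coverage.

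### 4.2 Lower bounds

Take $p_j=1$, $\sigma_\star=1$ and $f^\star=X\theta^\star$, where $\theta^\star=(\theta_1^\star,0,\dots,0)$ and $\theta_1^\star>0$. Let

$$B=\{\theta:\|\theta-\theta^\star\|\le\theta_1^\star/2\}.$$

**Theorem 4.4.** Let $g$ satisfy Assumption 2.1(c). Fix $\zeta\in(0,1)$ and a sequence $\Delta_n=o(\log G)$. In each case below there are designs, with centered columns of norm $\sqrt n$ and largest pairwise correlation tending to zero, with the following property. With probability tending to one, every $\Delta_n$-solution over $\mathcal H$ has $Q(B)<\zeta$.

(a) $\sqrt n\ll\log G\ll n$, $\theta_1^\star=1$, and $\mathcal H$ consists of all $\Pi_{w,\tau}$.

(b) $\log n\ll\log G\ll n^{1/5}$, $\log\log G\le b\ll\log G$, and $1\le n(\theta_1^\star)^2\ll(\log G)^3/b^2$. Here $\mathcal H$ is any set of priors $\Pi_{w,\tau}$ that contains $\Pi_{1/G,\tau}$ for some $\tau$ with $\log G\le n\tau^2\le e^{4b}$.

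In case (b), if $n(\theta_1^\star)^2=(\log G)^2/b$, then also $\liminf\lambda(K\log G/b)>0$ for every fixed $K$.

**Remark 4.3.** In (a), a single coefficient equal to one is not recovered, although $\epsilon_n\to0$. Thus the learned hyper-parameters need not fall in a range where contraction holds.

Part (b) applies to clipped variational EM with margin $b$. It gives a squared error of at least $(\log G)^2/(4nb)$, which matches (6) up to a constant. A margin of order $\log G$ is therefore what Theorem 4.1 needs in order to give the rate $\epsilon_n$.

**Remark 4.4.** Part (b), with $b=\log n$, also covers the fixed prior $\Pi_{1/G,1}$. LGL list the Bernoulli$(1/G)$ prior among those satisfying their tail condition. It has $\pi(|S|>1)\to1-2/e$, however, so there is no conflict with Theorem 4.3.

### 4.3 Sparse additive models

Let $f^\star$ be the vector of values of an additive function of $G\ge n$ covariates, with $s_\star\ge1$ nonzero components of smoothness $\kappa$. For each $d$ in a set $\mathcal D\subset\{1,\dots,n\}$, let $X_j^{(d)}$ hold $d$ basis functions of covariate $j$, normalized so that $X_j^{(d)\top}X_j^{(d)}=nI$.

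**Corollary 4.2.** Let Assumption 2.1(c) hold. Suppose that $\mathcal D$ contains some $d_0\asymp(n/\log n)^{1/(2\kappa+1)}$, and that

$$\|f^\star-X^{(d_0)}\theta^\star\|^2\le As_\star nd_0^{-2\kappa}$$

for a vector $\theta^\star$ with $s_\star$ nonzero groups, each of norm at most $n^A$. Use any of the three example slabs, clipped with $b=\log G$, and maximize the ELBO to within $\log G$ over $(Q,q,w,\tau)$ and $d\in\mathcal D$. If the right side below tends to zero, then with probability at least $1-C/G$,

$$\frac1n\mathbb E_Q\|X^{(d)}\theta-f^\star\|^2\le Cs_\star\left\{\frac{\log G}{n}+\left(\frac{\log n}{n}\right)^{2\kappa/(2\kappa+1)}\right\}.$$

The approximation condition has the form of Assumption 4.4(d) of LGL. Unlike their additive-model theorem, the corollary needs neither knowledge of $\kappa$ nor an eigenvalue condition across components.

## 5 Conclusion

Variational EM retains the fixed-prior contraction rate when the slab has a margin of order $\log G$. Clipping enforces this, and for the Gaussian slab a strong enough signal supplies it. With a smaller margin the rate can deteriorate by the factor $\log G/b$, and the unrestricted procedure can be inconsistent.

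Two questions remain. For multi-Laplacian and $t$ slabs with a learned scale, we have treated only the clipped procedure. Also, our results concern solutions with nearly maximal ELBO, and we have not proved that coordinate ascent reaches one.

## Appendix A. Proofs

### A.1 Preliminary lemmas

Dividing $Y$, $X$ and $f^\star$ by $\sigma_\star$ changes only $g$ and the constants, so we take $\sigma_\star=1$. Write $u=\sigma^2$, let $\varphi_\star$ be the true density of $Y$, and define

$$\ell(\theta,u)=\frac n2\log u+\frac{\|Y-X\theta\|^2}{2u}-\frac{\|\xi\|^2}{2},\qquad F=\mathbb E_{Q,q}\ell+\mathrm{KL}(Q\|\Pi)+\mathrm{KL}(q\|g).$$

The ELBO equals $\log\varphi_\star(Y)-F$. In the proofs, $q$ may be any density with $\mathbb E_q(|\log u|+1/u)<\infty$. This includes $q_v$.

In the augmented family, integrating out the $\alpha_j$ can only decrease $F$, by data processing. So that family needs separate treatment only in Lemma A.2.

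Let $P_S$ project onto the column space of $X_S$, and let $P_S^+$ project onto the span of $X_S$ and $f^\star$. Let $\mathcal E$ be the event on which

$$\big|\|\xi\|^2-n\big|\le6\sqrt{n\log G},\qquad \|P_S^+\xi\|^2\le2p_S+(3|S|+8)\log G\quad\text{for all }S.\tag{7}$$

By Lemma 1 of Laurent and Massart (2000), a chi-squared variable with $d$ degrees of freedom exceeds $d+2\sqrt{dx}+2x$, which is at most $2d+3x$, with probability at most $e^{-x}$. It falls below $d-2\sqrt{dx}$ with probability at most $e^{-x}$. Take $x=2\log G$ for the first bound in (7), and $x=(|S|+2)\log G$ for the second. Since $\sum_SG^{-|S|}\le e$, we get $\mathbb P(\mathcal E)\ge1-5G^{-2}$.

On $\mathcal E$ we have $\|Y\|^2\ge\|(I-P_\emptyset^+)\xi\|^2=n-o(n)$, as used in Section 3.2.

The first lemma is the standard change-of-measure inequality.

**Lemma A.1.** Let $(\varphi_\iota)$ be non-random densities on $\mathbb R^n$, and let $M$ be a non-random measure on the index set with finite mass $|M|$. With probability at least $1-e^{-x}$, every probability measure $\rho\ll M$ satisfies

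$$\mathbb E_\rho\left[\log\frac{\varphi_\star(Y)}{\varphi_\iota(Y)}+\log\frac{d\rho}{dM}\right]\ge-x-\log|M|.$$

*Proof.* By Jensen's inequality the left side is at least $-\log\int(\varphi_\iota/\varphi_\star)(Y)\,dM$. The integral has expectation $|M|$. Apply Markov's inequality. ∎

**Lemma A.2.** For every $Q$ and $\Pi$, with $q=q_v$,

$$F\le\tfrac12(v-\|\xi\|^2)+\mathrm{KL}(Q\|\Pi)+\log n+C.\tag{8}$$

On $\mathcal E$, if $\mathcal H$ contains a prior with sufficient mass, then every $An\epsilon_n^2$-solution has $F\le Cn\epsilon_n^2$.

*Proof.* Compare $q_v$ with $g$ conditioned on $[1,1+1/n]$. The latter has divergence at most $\log n+C$ from $g$. On that interval $n\log u\le1$ and $1/u\le1$. This gives (8).

Now take $\gamma_j=\mathbf 1\{j\in S_\star\}$, $\mu_j=\theta_j^\star$ and $\Sigma_j=n^{-2}I$. The vector $\delta=f^\star-X\theta^\star$ lies in the range of $P_{S_\star}^+$. Hence

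$$v-\|\xi\|^2\le2\|\delta\|^2+\|P_{S_\star}^+\xi\|^2+Cp_{S_\star}/n\le Cn\epsilon_n^2.$$

The negative entropy of $N(\mu_j,\Sigma_j)$ is at most $p_j\log n$. By (1),

$$\mathrm{KL}(Q\|\Pi)\le An\epsilon_n^2+s_\star(p_{\max}\log n+A\Lambda)\le Cn\epsilon_n^2.$$

In the augmented family, take $\kappa_j=\|\mu_j\|^2+\operatorname{tr}\Sigma_j$ and let $\|z\|^2=\kappa_j$. The factor for $\alpha_j^2$ is then $N(z\mid0,\alpha_j^{-2}I)\,\tilde h_j/h_j(z)$. The divergence in group $j$ equals the negative entropy plus

$$-\log h_j(z)+\tfrac12\,\mathbb E\alpha_j^2\,(\mathbb E\|\theta_j\|^2-\kappa_j)=-\log h_j(z).$$

So (2) gives the same bound. ∎

**Lemma A.3.** Let $\log G\le R=o(n)$. On $\mathcal E$, if $F\le R$, then

$$\mathbb E_q\log u\le2,\qquad v\le\|\xi\|^2+CR.\tag{9}$$

Moreover, with $k=\mathbb E_Q|S|$,

$$\mathbb E_Q\|X\theta-f^\star\|^2+\big|v-\|\xi\|^2\big|\le C(R+\mathbb E_Qp_S+k\log G),\tag{10}$$

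$$\mathbb E_Q\|\theta-\theta^\star\|^2\le\frac{17\,\mathbb E_Q\|X(\theta-\theta^\star)\|^2}{n\lambda(4k+1)}.\tag{11}$$

*Proof.* Dropping nonnegative terms gives $F\ge\frac n2\mathbb E_q\log u-\frac12\|\xi\|^2$, which proves the first bound in (9).

Minimizing over $u$ instead gives $F\ge\frac n2\log(v/n)+\frac12(n-\|\xi\|^2)$. Hence $v\le ne^y$, where $y=(\|\xi\|^2-n+2R)/n=o(1)$. Since $e^y\le1+y+y^2$ and $ny^2\le CR$, the second bound in (9) follows.

Put $D=\mathbb E_Q\|X\theta-f^\star\|^2$ and $H=\mathbb E_Q\|P_S^+\xi\|^2$. Expanding the square in $v$ and using Cauchy–Schwarz,

$$\big|v-\|\xi\|^2-D\big|\le2\sqrt{DH}\le D/2+2H.$$

Together with (9) and (7), this proves (10).

For (11), let $\bar\theta=\mathbb E_Q\theta$, $D'=\mathbb E_Q\|X(\theta-\theta^\star)\|^2$ and $\lambda=\lambda(4k+1)>0$. The groups are independent under $Q$, so

$$D'\ge\sum_j\mathbb E_Q\|X_j(\theta_j-\bar\theta_j)\|^2\ge n\lambda\,\mathbb E_Q\|\theta-\bar\theta\|^2.$$

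Each of the inequalities

$$|S|\le4k,\qquad \|X(\theta-\theta^\star)\|^2\le4D',\qquad \|\theta-\bar\theta\|^2\le4D'/(n\lambda)$$

fails with $Q$-probability at most $1/4$. Some $\theta$ therefore satisfies all three. The triangle inequality through this $\theta$ gives $\|\bar\theta-\theta^\star\|^2\le16D'/(n\lambda)$. Adding the variance proves (11). ∎

### A.2 Proof of Theorem 4.1

**Lemma A.4.** Let $\log G\le R=o(n)$. With probability at least $1-6G^{-2}$, the following holds for all $b$, $w$, $Q$, $q$ and all slabs $h$ with margin $b$. If $F\le R$ for the prior $\Pi_{w,h}$, then

$$b\,\mathbb E_Q|S|+\tfrac14\mathbb E_Qp_S\le R+4\log G.$$

*Proof.* Work on $\mathcal E$. Put $L=5\log G$ and $d_S=\operatorname{rank}X_S$. Let $\varphi_{S,u}$ be the normal density with mean $P_Sf^\star$ and covariance $u(I-P_S)+LP_S$. Then

$$\ell'(S,u):=\log\frac{\varphi_\star(Y)}{\varphi_{S,u}(Y)}=\frac{n-d_S}{2}\log u+\frac{d_S}{2}\log L+\frac{\|(I-P_S)Y\|^2}{2u}+\frac{\|P_S\xi\|^2}{2L}-\frac{\|\xi\|^2}{2}.$$

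Apply Lemma A.1 with $x=2\log G$ to the measure $\binom G{|S|}^{-1}g(u)\,du$, whose mass is $G+1$. Let $Q_S$ denote the law of $S$ under $Q$. Since $\pi_w(S)\le\binom G{|S|}^{-1}$ for every $w$, we obtain, simultaneously in $w$, $Q$ and $q$,

$$\mathbb E\ell'+\mathrm{KL}(Q_S\|\pi_w)+\mathrm{KL}(q\|g)\ge-2\log G-\log(G+1).\tag{12}$$

Define

$$c_j(u)=\frac{\operatorname{tr}(X_j^\top X_j\Sigma_j)}{2u}+\mathrm{KL}(N(\mu_j,\Sigma_j)\|h_j).$$

Conditioning on $S$ and using independence between groups,

$$F=\mathbb E\left[\frac n2\log u+\frac{\|Y-X_S\mu_S\|^2}{2u}-\frac{\|\xi\|^2}{2}+\sum_{j\in S}c_j(u)\right]+\mathrm{KL}(Q_S\|\pi_w)+\mathrm{KL}(q\|g).$$

Bound $h_j$ by its supremum and minimize over $\Sigma_j$. Using (3) and $23\ge5e^{3/2}$,

$$\begin{aligned}
c_j(u)&\ge\frac{\chi\operatorname{tr}\Sigma_j}{2u}-\frac12\log\det(2\pi e\Sigma_j)-\log\|h_j\|_\infty\\
&\ge\frac{p_j}{2}\log\frac{\chi}{2\pi u}-\log\|h_j\|_\infty\ \ge\ b+\frac34p_j+\frac{p_j}{2}\log\frac Lu.
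\end{aligned}$$

Also $\|Y-X_S\mu_S\|\ge\|(I-P_S)Y\|$. The bracket in the expression for $F$ is therefore at least

$$\ell'(S,u)+\frac{p_S-d_S}{2}\log\frac Lu+b|S|+\frac34p_S-\frac{\|P_S\xi\|^2}{2L}.$$

The second term has nonnegative expectation, because $S$ and $u$ are independent and $\mathbb E_q\log u\le2\le\log L$. By (7), $\|P_S\xi\|^2/(2L)\le p_S/2+1$. The claim now follows from (12). ∎

*Proof of Theorem 4.1.* By Lemma A.2, every solution has $F\le R=Cn\epsilon_n^2$. Lemma A.4 gives $\mathbb E_Q|S|\le CR/b$ and $\mathbb E_Qp_S\le CR$. Substitute these in (10). Then apply (11), using $\|f^\star-X\theta^\star\|^2\le An\epsilon_n^2$. None of the events involved depends on $b$ or $\mathcal H$. ∎

### A.3 Proof of Theorem 4.2

We first make Lemma A.1 uniform over all Gaussian slabs.

**Lemma A.5.** Let $\varphi_{\theta,u}$ be non-random densities, and let $\psi(\theta,t)$ be a non-random function. Suppose that for every $t>0$ and $0\le d\le G$ we have $\mathbb Ee^{\psi(\theta,t)}\le5$ when $S$ is uniform among sets of size $d$ and $\theta_S\sim N(0,t^2I)$. With probability at least $1-e^{-x}$, for all $Q,q,w,\tau$,

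$$\begin{aligned}
&\mathbb E\log\frac{\varphi_\star(Y)}{\varphi_{\theta,u}(Y)}+\mathrm{KL}(Q\|\Pi_{w,\tau})+\mathrm{KL}(q\|g)\\
&\qquad\ge\mathbb E_Q\inf_{\tau\le t\le e\tau}\psi(\theta,t)-3\log(1+\mathbb E_Qp_S)-2\log(2+|\log\tau|)-x-4.
\end{aligned}$$

*Proof.* Consider the measure whose Lebesgue density on the vectors with support $S$ is

$$m(\theta)=(1+|S|)^{-2}\binom G{|S|}^{-1}\int_0^\infty N(\theta_S\mid0,t^2I)\,e^{\psi(\theta,t)}\,\frac{dt}{t(1+|\log t|)^2}.$$

Its total mass is at most $(\pi^2/6)\cdot5\cdot2<e^3$. For $\tau\le t\le\tau e^{1/(1+p_S)}$ we have $N(\theta_S\mid0,t^2I)\ge e^{-1}N(\theta_S\mid0,\tau^2I)$. Restricting the integral to this interval gives

$$m(\theta)\ge\frac{\exp\{\inf_{\tau\le t\le e\tau}\psi(\theta,t)-1\}}{(1+p_S)^3(2+|\log\tau|)^2}\;\pi_w(S)\,N(\theta_S\mid0,\tau^2I).$$

Apply Lemma A.1 to $m\otimes g$, and Jensen's inequality to $\log(1+p_S)$. ∎

*Proof of Theorem 4.2.* Work on $\mathcal E$. The prior $\Pi_{1/G,n^A+1}$ has sufficient mass, so every solution has $F\le R=Cn\epsilon_n^2$. Put

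$$\tau_0^2=23\sqrt\Gamma\,\frac{\log G}{\chi},\qquad T^2=An\tau_0^2\asymp\sqrt\Gamma\log G.$$

Then $G^{-4}\le\tau_0\le n^C$, and every $\tau\ge\tau_0$ has margin $b$. By Lemmas A.3 and A.4, it suffices to show that $F\le R$ is impossible when $\tau\le\tau_0$.

Suppose it holds for some $(Q,q,w,\tau)$ with $\tau\le\tau_0$. Let $y=a^\top Y$. Since $(a^\top\xi)^2\le8\log G$ and $\|f^\star\|^2\ge\Gamma n\epsilon_n^2$, we have $y\ge\|f^\star\|/2$.

*Step 1: we may assume $\tau\ge G^{-4}$.* The dependence of $F$ on $\tau$ is through

$$\mathbb E_Qp_S\log\tau+\mathbb E_Q\|\theta\|^2/(2\tau^2).$$

If $\tau<G^{-4}$, we can raise it to $G^{-4}$ without increasing $F$, unless $\mathbb E_Q\|\theta\|^2\le G^{-8}\mathbb E_Qp_S\le G^{-6}$.

In that exceptional case $\|X\bar\theta\|^2\le CG^{-3}$, because $\operatorname{tr}(X^\top X)\le CG^3$. Since $\|Y-X\bar\theta\|^2\le v$, (9) gives $\|Y\|^2\le v+1\le\|\xi\|^2+CR$. But $\|Y\|^2-\|\xi\|^2=y^2-(a^\top\xi)^2$. Hence $\|f^\star\|^2\le CR$, which contradicts $\Gamma\to\infty$.

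We now apply Lemma A.5 with $x=2\log G$. For $G^{-4}\le\tau\le\tau_0$, its remainder terms are at most $C\log G$.

*Step 2: a lower bound on the covariances.* Put $\tilde\sigma^2=1/\mathbb E_qu^{-1}$. By Jensen's inequality and (9), $\tilde\sigma^2\le e^2\le T^2$. Replacing each $\Sigma_j$ by its optimal value, with all else fixed, does not increase $F$. We may thus assume

$$\Sigma_j=\left(\frac{X_j^\top X_j}{\tilde\sigma^2}+\frac I{\tau^2}\right)^{-1}\succeq\frac{\tau^2\tilde\sigma^2}{2T^2}\,I.\tag{13}$$

*Step 3: the cost of fitting the signal.* Let $\varphi_{\theta,u}$ be the density of $N(X\theta,u(I+aa^\top))$. Then

$$\ell(\theta,u)=\log\frac{\varphi_\star(Y)}{\varphi_{\theta,u}(Y)}+\frac{(y-a^\top X\theta)^2}{4u}-\frac12\log2.$$

For a non-random $\beta>0$, take

$$\psi(\theta,t)=\beta a^\top X\theta-\frac{\beta^2t^2}{2}\sum_{j\in S}\|X_j^\top a\|^2,$$

for which $\mathbb Ee^\psi=1$. Put $\bar y=a^\top X\bar\theta$ and $W=\tau^2\sum_j\gamma_j\|X_j^\top a\|^2$. By independence and (13),

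$$\operatorname{Var}_Q(a^\top X\theta)\ge\tilde\sigma^2W/(2T^2).$$

Lemma A.5 and the bound $e^2/2\le4$ now give

$$\begin{aligned}
F&\ge\frac{(y-\bar y)^2}{4\tilde\sigma^2}+\beta\bar y+\left(\frac1{8T^2}-4\beta^2\right)W-C\log G\\
&\ge\frac{\beta\|f^\star\|}{2}-\beta^2\tilde\sigma^2+\left(\frac1{8T^2}-4\beta^2\right)W-C\log G.
\end{aligned}\tag{14}$$

*Step 4: the case $n\epsilon_n^2\le\Xi$.* Take $\beta=1/(6T)$. The coefficient of $W$ in (14) is positive, so

$$F\ge\frac{\|f^\star\|}{12T}-C\log G\ge c\,\Gamma^{1/4}n\epsilon_n^2-C\log G>R.$$

*Step 5: the case $\Xi<n\epsilon_n^2$.* Apply Lemma A.5 once more, with $\psi=0$ and the densities of $N(X\theta,2uI)$. This gives

$$R\ge F\ge\frac{v}{4\tilde\sigma^2}-\frac n2\log2-C\log G,$$

so $v\le2n\tilde\sigma^2$. On the other hand, (13) implies

$$v\ge\sum_j\gamma_j\operatorname{tr}(X_j^\top X_j\Sigma_j)\ge\frac{n\tau^2\tilde\sigma^2}{2AT^2}\sum_j\gamma_j.$$

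Thus $\tau^2\sum_j\gamma_j\le4AT^2$. Also $n\tau^2\le T^2$. Splitting $W$ over $S_\star$ and its complement, we obtain $\tilde\sigma^2+4W\le C_1T^2\Xi$ for a constant $C_1$. With $\beta=\|f^\star\|/(4C_1T^2\Xi)$, (14) gives

$$F\ge\frac{\|f^\star\|^2}{16C_1T^2\Xi}-C\log G\ge c\sqrt\Gamma\,n\epsilon_n^2-C\log G>R.$$

Both cases contradict $F\le R$. ∎

### A.4 Proofs of Theorem 4.3 and Corollary 4.1

*Proof of Theorem 4.3.* The tail condition gives

$$\sum_S\pi(S)G^{A_2|S|/2}\le G^{A_2/2}+\sum_{d\ge2}G^{A_2(1-d/2)}\le G^{A_2}.$$

Apply Lemma A.1 to the measure $G^{A_2|S|/2}\,\Pi(d\theta)\,g(u)\,du$, with the densities of $N(X\theta,uI)$ and $x=2\log G$. It yields

$$F\ge\tfrac12A_2\,\mathbb E_Q|S|\log G-(A_2+2)\log G.$$

By Lemma A.2, $\mathbb E_Q|S|\log G\le Cn\epsilon_n^2$. The same bound holds for $\mathbb E_Qp_S$, since $p_{\max}\le A\log G$. Lemma A.3 completes the proof. ∎

*Proof of Corollary 4.1.* On the event of the relevant theorem, $\bar v=v/n\to1$ uniformly. Under $q_v$, the variable $z=\sqrt{n/2}\,(u/\bar v-1)$ has density proportional to

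$$g(\bar vx)\exp\{-\tfrac n2(\log x+1/x-1)\},\qquad x=1+z\sqrt{2/n}>0.$$

This function converges pointwise to $g(1)e^{-z^2/2}$. For $x\in[1/2,2]$ it is at most $Ce^{-cz^2}$. Its integral over the remaining $z$ is at most $C\sqrt n\,e^{-cn}$, because $g$ integrates to one. The convergence therefore holds in $L^1$, which proves the normal approximation.

The other claims follow from $\bar v=\|\xi\|^2/n+O(r_n^2)$ and the central limit theorem. ∎

### A.5 Proof of Theorem 4.4

We first show that recovering the true variable costs order $\log G$, whatever the hyper-parameters. We then construct designs that admit a cheaper fit.

**Lemma A.6.** Consider the setting of Section 4.2, with any non-random design and $|\log\theta_1^\star|\le\log n$. With probability at least $1-G^{-\zeta/4}$, every $(Q,q,w,\tau)$ with $Q(B)\ge\zeta$ has $F\ge\frac\zeta2\log G$.

*Proof.* Every $\theta\in B$ satisfies $\theta_1^\star/2\le\theta_1\le3\theta_1^\star/2$ and $\theta_1^2\ge3\sum_{j>1}\theta_j^2$. In particular $1\in S$.

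Fix $S\ni1$ of size $d$, and let $\theta_S\sim N(0,t^2I)$. The first property has probability at most $\min\{\theta_1^\star/t,\ t/\theta_1^\star\}$, by the bound on the normal density and Markov's inequality. The second, together with $\theta_1>0$, has probability at most

$$\tfrac12\,\mathbb E\exp\Big\{-\tfrac32\sum_{j>1}\theta_j^2/t^2\Big\}=2^{-d},$$

by the Gaussian tail bound. Taking the geometric mean, $B$ has probability at most $2^{-d/2}e^{-|\log(t/\theta_1^\star)|/2}$. Define

$$\psi(\theta,t)=\mathbf 1_B(\theta)\left\{\log G+\frac{|S|}{4}+\frac12|\log(t/\theta_1^\star)|\right\}.$$

A uniform set of size $d$ contains the index 1 with probability $d/G$. So $\mathbb Ee^\psi\le1+d\,2^{-d/2}e^{d/4}\le5$.

Let $k=\mathbb E_Q|S|$. Since $\operatorname{Var}_Q|S|\le k$, we have $\mathbb E_Q[|S|\mathbf 1_B]\ge\zeta k-\sqrt k$. Apply Lemma A.5 with the densities of $N(X\theta,uI)$ and $x=\frac\zeta4\log G$. Writing $z=|\log(\tau/\theta_1^\star)|$, we get

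$$F\ge\frac{3\zeta}{4}\log G+\left\{\frac{\zeta k-\sqrt k}{4}-3\log(1+k)\right\}+\left\{\frac{\zeta z}{2}-2\log(1+z)\right\}-2\log(2+\log n)-C.$$

Both braces are bounded below by constants depending only on $\zeta$. The claim follows. ∎

*The designs.* Let $U_1$ be a centered unit vector. Let $N_2,\dots,N_G$ be independent standard Gaussian vectors in the subspace orthogonal to $U_1$ and to the constant vector, and put $U_j=N_j/\|N_j\|$. For $\eta\in(0,1)$, set

$$X_1=\sqrt n\,U_1,\qquad X_j=\sqrt n\,\big(\eta U_1+\sqrt{1-\eta^2}\,U_j\big)\quad(j\ge2).$$

Let $\delta_n=C\sqrt{\log G/n}$ and $t^2=2\log G-4\log\log G$. With probability tending to one over $(N_j)$ and $\xi$:

(i) $\max_{i\ne j}|U_i^\top U_j|\le\delta_n$;

(ii) $\|\sum_{j\ge2}U_j\|^2\le G\log G$;

(iii) at least $\log G$ indices $j\ge2$ satisfy $U_j^\top\xi\ge t(1-\delta_n)$.

To see this, note that $\|N_j\|^2=n+O(\sqrt{n\log G})$ for all $j$, with probability tending to one. Then (i) follows from a union bound over the standard normal variables $U_i^\top N_j$. Property (ii) is Markov's inequality.

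For (iii), let $\xi'$ be the projection of $\xi$ onto the subspace above. Given $\xi$, the variables $N_j^\top\xi'/\|\xi'\|$ are independent standard normals. The number exceeding $t$ is binomial, with mean of order $Ge^{-t^2/2}/t\asymp(\log G)^{3/2}$. Also $\|\xi'\|/\|N_j\|\ge1-\delta_n$ for all $j$, with probability tending to one. This proves (iii).

By Fubini's theorem, we can fix non-random $(U_j)$ satisfying (i) and (ii), for which (iii) holds with probability tending to one over $\xi$. In both cases below $\eta\to0$, so the pairwise correlations vanish uniformly. By Lemma A.6, it remains to exhibit $Q$ and a prior in $\mathcal H$ with $F\le(\zeta/4+o(1))\log G$.

*Case (a).* Choose

$$\eta^2=\frac{\sqrt n}{\log G},\qquad w=1,\qquad \tau^2=\frac1{\eta G\sqrt n}.$$

Take all $\gamma_j=1$ and $\Sigma_j=\tau^2$, with $\mu_1=0$ and $\mu_j=1/\{\eta(G-1)\}$ for $j\ge2$. By (ii) and $G\ge e^{\sqrt n}$, we have $\|X\mu-f^\star\|\le1/n$. On $\mathcal E$, therefore,

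$$v-\|\xi\|^2\le1+nG\tau^2=1+\frac{\sqrt n}{\eta},\qquad \mathrm{KL}(Q\|\Pi_{1,\tau})=\frac{\|\mu\|^2}{2\tau^2}\le\frac{\sqrt n}{\eta}.$$

Since $\sqrt n/\eta=\eta\log G$, (8) gives $F=o(\log G)$.

*Case (b).* Let $k=\lfloor\zeta\log G/(20b)\rfloor$, and define $\eta$ by

$$\frac{\eta}{\sqrt{1-\eta^2}}=\frac{\sqrt n\,\theta_1^\star}{tk}.$$

The upper bound on $\theta_1^\star$ gives $\eta\to0$. Let $J$ consist of $k$ indices from (iii), and put $U_J=\sum_{j\in J}U_j$. Take $\gamma_j=\mathbf 1\{j\in J\}$, and for $j\in J$ take $\mu_j=t/\sqrt{n(1-\eta^2)}$ and $\Sigma_j=1/n$. Then $X_J\mu_J=f^\star+tU_J$. By (i) and (iii),

$$\frac{v-\|\xi\|^2}{2}=\frac{t^2\|U_J\|^2}{2}-t\,\xi^\top U_J+\frac k2\le-\frac{kt^2}{2}+2k^2t^2\delta_n+\frac k2.$$

Here $k^2t^2\delta_n\le C(\log G)^{7/2}/\sqrt n=o(\log G)$. For the prior $\Pi_{1/G,\tau}$ in the statement,

$$\mathrm{KL}(Q\|\Pi_{1/G,\tau})\le k\log G+1+\sum_{j\in J}\left\{\frac12\log(n\tau^2)+\frac{n\mu_j^2+1}{2n\tau^2}\right\}\le k(\log G+2b+C).$$

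Substitute both bounds in (8). The terms $k\log G$ cancel, leaving

$$F\le k(2\log\log G+2b+C)+o(\log G)\le5kb+o(\log G)\le(\zeta/4+o(1))\log G.$$

Finally, let $n(\theta_1^\star)^2=(\log G)^2/b$, so that $\eta^2\asymp b/\log G$. Suppose $\theta$ has at most $m=K\log G/b$ nonzero coordinates besides the first. Since $m\delta_n\to0$, property (i) gives

$$\frac{\|X\theta\|^2}{n}\ge\Big(\theta_1+\eta\sum_{j>1}\theta_j\Big)^2+\frac12\sum_{j>1}\theta_j^2.$$

Also $\theta_1^2\le2(\theta_1+\eta\sum_{j>1}\theta_j)^2+2\eta^2m\sum_{j>1}\theta_j^2$, and $\eta^2m$ is bounded. Hence $\lambda(m)$ is bounded away from zero. ∎

### A.6 Proof of Corollary 4.2

The design $X^{(d_0)}$ satisfies Assumption 2.1 with $p_{\max}=d_0$, because $nd_0^{-2\kappa}\asymp d_0\log n$. By Section 3.2 and Lemma A.2, the selected solution has

$$F\le R=Cs_\star(\log G+d_0\log n).$$

The proofs of Lemma A.4 and of (10) use neither $\theta^\star$ nor $p_{\max}$. They therefore apply with this $R$ to every $X^{(d)}$. A union bound over $d\in\mathcal D$ has failure probability at most $6nG^{-2}\le6/G$. With $b=\log G$, they give $\mathbb E_Q\|X^{(d)}\theta-f^\star\|^2\le CR$. ∎
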